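# Sharp steepness of Kähler loss landscapes and the extremality of the Tian–Yau metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy metric of a complex-parameterized network is the complex Hessian of a loss, and a loss is bounded below. We ask what this lower bound forces on the geometry. For a potential $\Phi\ge0$ of a complete Kähler metric with nonnegative Ricci curvature in dimension $K$, we prove the sharp inequality $|\partial\Phi|^2\le(K+1)\Phi$. We extend it, with optimal constants, to negative Ricci lower bounds. Running the natural gradient flow backwards then shows that volume grows at least like $r^{2K/(K+1)}$, which is the rate of the Tian–Yau metrics. Conversely, for $K\ge2$, a Calabi–Yau landscape with this growth and finite Betti numbers is the complement of a prime anticanonical divisor in a canonical Fano variety. This pair determines the metric up to scale, and the metric is the Tian–Yau metric when the pair is smooth. No bound on the full curvature tensor and no asymptotic model is assumed.

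*Keywords:* information geometry, Kähler potential, natural gradient, Ricci curvature, volume growth, Calabi–Yau manifold, Tian–Yau metric.

## 1. Introduction

[Gracyk, 2026] equips the parameter space of a complex network with the Kähler form $\omega=i\partial\bar\partial\Phi$, where $\Phi$ is the expected cross-entropy, and studies descent when the Ricci curvature is zero or negative. In this construction one function plays two roles. As a potential, $\Phi$ determines the metric. As a loss, it is bounded below, say $\Phi\ge0$. That paper measures steepness through eigenvalues relative to a background metric. We ask the intrinsic question.

> How steep can a nonnegative loss be in the Calabi–Yau metric that it defines, and which landscapes are extremal?

For complete metrics, the answer to the first part is
$$|\partial\Phi|^2\le(K+1)\,\Phi, \tag{1.1}$$
and only $\mathrm{Ric}\succeq0$ is needed. Equivalently, $\Phi^{K/(K+1)}$ is plurisubharmonic. The natural gradient of $\Phi$ has constant divergence, so a bound on its length becomes a bound on volume:
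$$\mathrm{Vol}(B_r)\ge c\,r^{2K/(K+1)}\qquad(r\ge1). \tag{1.2}$$
The metrics of [Tian and Yau, 1990] show that both inequalities are optimal. Thus their volume growth is the least possible for a complete Calabi–Yau metric with a potential bounded below.

For the second part, suppose that (1.2) gives the true order of growth. Then $\Phi^{K/(K+1)}$ turns out to be an exhaustion of finite Monge–Ampère mass. From it we recover an algebraic structure, then a Fano compactification, and finally the metric. The statements are in Section 5 and the proofs are in Appendices C–F.

## 2. Related work

**Connections to gradient estimates.** We use the maximum principle in the manner of [Yau, 1975], [Cheng and Yau, 1975] and [Modica, 1985]. Sharp integral estimates for harmonic functions on Kähler manifolds are in [Munteanu and Wang, 2019]. The subharmonicity of $|\partial\Phi|^2-\Phi$ when $\mathrm{Ric}\succeq0$ is used by [Liu, 2024] under Euclidean volume growth. A gradient bound for the square root of a potential enters the completeness proof of [Li and Liu, 2026], for the solutions constructed there. We know of no earlier general estimate with the sharp constant. The gradient of a potential in its own metric is the Liouville field of [Eliashberg and Gromov, 1991], and its constant divergence is classical.

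**Connections to volume growth.** Nonnegative Ricci curvature gives at least linear growth [Yau, 1976]. The product of a flat cylinder with a compact Calabi–Yau manifold shows that this is optimal among Calabi–Yau manifolds, so (1.2) needs the potential. Under the much stronger condition of positive bisectional curvature, growth is at least $r^K$ [Chen and Zhu, 2005]. Calabi–Yau metrics with global potentials and growth $r^{2Kk/(K+k)}$ were constructed for $k=1$ by [Tian and Yau, 1990], for $k=2<K$ by [Collins and Li, 2022], and for $2\le k<K$ by [Li and Liu, 2026].

**Connections to the Tian–Yau metrics.** The closest converse is due to [Hein et al., 2021]. They compactify, and identify as generalized Tian–Yau spaces, the Calabi–Yau manifolds that approach a Calabi model exponentially fast with all derivatives. [Chen, 2024] proves uniqueness among metrics that are polynomially close to each other. In complex dimension two, [Sun and Zhang, 2024] derive the asymptotic models from square integrability of the curvature. These results allow Kähler classes that are not exact, which we do not treat. For potentials bounded below, Theorem 4 replaces their asymptotic and curvature hypotheses by a volume bound and finite Betti numbers, in every dimension $K\ge2$.

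## 3. Neural network setup

Let a network with complex parameter $\theta\in M$ define a model $p(y|z,\theta)$, and let the labels have law $q(y|z)$. Following [Gracyk, 2026], put
$$\Phi(\theta)=\mathbb E_z\,\mathbb E_{y\sim q(y|z)}\big[-\log p(y|z,\theta)\big].$$
For discrete labels, or a Gaussian model of fixed variance, $\Phi$ is bounded below. Conversely, every smooth $\Phi>0$ is the cross-entropy of the Bernoulli model $p(1|\theta)=e^{-\Phi(\theta)}$ against the label $1$. We therefore assume no architecture. The loss being descended is $\Phi$ itself, and $M$ may be any complex manifold.

## 4. Geometric setup

### 4.1. Landscapes and their natural gradient

**Definition 1.** A *landscape* is a connected complex manifold $M$ of dimension $K\geq1$ with a smooth function $\Phi\ge0$ such that $h_{i\bar j}=\partial_i\partial_{\bar j}\Phi$ is a complete Kähler metric.

We write
$$\omega=i\partial\bar\partial\Phi,\qquad \Delta=h^{i\bar j}\partial_i\partial_{\bar j},\qquad |\partial f|^2=h^{i\bar j}f_if_{\bar j},\qquad \mathrm{Ric}_{i\bar j}=-\partial_i\partial_{\bar j}\log\det h .$$
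Lengths and volumes refer to $\mathrm{Re}\,h$, so $\Phi=|\theta|^2$ gives the Euclidean metric. Fix $o\in M$, and let $r=\mathrm{dist}(o,\cdot)$ and $B_R=\{r<R\}$.

The natural gradient flow [Amari, 1998] is $\dot\theta^i=-h^{i\bar j}\Phi_{\bar j}$. It is the flow of $-Z$, where $Z=\frac12\nabla\Phi$. Since $\Delta\Phi=K$,
$$|Z|=|\partial\Phi|,\qquad \operatorname{div}Z=2K. \tag{4.1}$$

### 4.2. Calabi–Yau landscapes

**Definition 2.** A landscape is *Calabi–Yau* if $\omega^K=i^{K^2}\Omega\wedge\overline\Omega$ for a holomorphic $K$-form $\Omega$. For simply connected $M$, this is equivalent to $\mathrm{Ric}\equiv0$.

The basic example is the following [Tian and Yau, 1990; Hein, 2012]. Let $X$ be a Fano manifold, let $D=\{S=0\}$ be a smooth anticanonical divisor, and put $\Omega=S^{-1}$. Then $X\setminus D$ carries a complete Calabi–Yau metric with a global potential. Near $D$, this potential equals $c\,(-\log\|S\|^2)^{(K+1)/K}+O(1)$ for some $c>0$ and a suitable smooth Hermitian metric. Moreover $\mathrm{Vol}(B_R)\asymp R^{2K/(K+1)}$. After adding a constant to the potential, this is a landscape. For $K=1$ it is $\mathbb C^*$ with $\Phi=(\log|\theta|)^2$, up to scale.

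## 5. Theoretical results

Throughout, $(M,\Phi)$ is a landscape. Each statement says which of the following assumptions it uses.

I. $\mathrm{Ric}\succeq0$.

II. The even Betti numbers of $M$ are finite.

III. The landscape is Calabi–Yau. This implies I.

### 5.1. First derivative results

**Theorem 1 (steepness).** *If $\mathrm{Ric}\succeq-\kappa h$ with $\kappa\ge0$, then*
$$|\partial\Phi|\le\sqrt{(K+1)\Phi}+\sqrt{\kappa/2}\;\Phi .$$
*In every dimension, $K+1$ cannot be lowered among landscapes on $\mathbb C^K$ with $\mathrm{Ric}\succ0$, or among Calabi–Yau landscapes. The constant $\sqrt{\kappa/2}$ cannot be lowered, whatever replaces $K+1$.*

*Remark.* Under I, apply the theorem to $\Phi-\inf\Phi$. Along the natural gradient flow, the excess loss decays no faster than $e^{-2(K+1)t}$. The Polyak step size $(\Phi-\inf\Phi)/|\partial\Phi|^2$ is at least $1/(K+1)$, whatever the eigenvalues of $h$ relative to a background metric.

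*Remark.* If $\Phi$ is $\beta$-smooth in the sense of [Gracyk, 2026, Lemma 5], then one descent step with learning rate $1/\beta$ gives $|\partial\Phi|^2\le\beta\Phi$. So this consequence of smoothness always holds with $\beta=K+1$ under I. We do not claim a bound on the Hessian itself.

### 5.2. Volume results

**Theorem 2 (reverse volume comparison).** *Assume I, and let $a>0$ satisfy $|\partial\Phi|^2\le a\Phi$. By Theorem 1, one may take $a=K+1$. Then*
$$\frac{\mathrm{Vol}(B_R)}{\big(R+\sqrt{\Phi(o)/a}\,\big)^{2K/a}}$$
*is nondecreasing in $R$. In particular, (1.2) holds. If the limit as $R\to\infty$ is finite, then $\Phi/r^2\to a$ at infinity.*

When $|\partial\Phi|^2\le a\Phi$ and this limit is finite, we call the landscape *$a$-extremal*.

### 5.3. Extremal and Calabi–Yau results

**Theorem 3 (algebraicity and quantization).** *Assume I and II, and let the landscape be $a$-extremal with $a>1$. Then $M$ is biholomorphic to a smooth affine variety. If III also holds, then*
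$$a=1+\frac Kk\quad\text{and}\quad\mathrm{Vol}(B_R)\asymp R^{2Kk/(K+k)}\quad\text{for some }k\in\{1,\dots,K\},$$
*and $[\Omega]\neq0$ in $H^K(M;\mathbb C)$.*

*Remark.* Products of $k$ Tian–Yau landscapes of equal dimension realize every $k$ dividing $K$. On the parameter space $\mathbb C^K$, the last assertion shows that every Ricci-flat landscape has $\mathrm{Vol}(B_R)/R^{2K/(K+1)}\to\infty$.

**Theorem 4 (the slowest Calabi–Yau landscapes).** *Let $K\ge2$. Assume II, III and*
$$\liminf_{R\to\infty}R^{-2K/(K+1)}\,\mathrm{Vol}(B_R)<\infty .$$
*Then the following hold.*

1. *$M=X\setminus D$, where $X$ is a Fano variety with canonical singularities and $D$ is a prime divisor. The form $\Omega$ is rational with $\operatorname{div}\Omega=-D$, and $(X,D)$ is purely log terminal.*
2. *For $x,x'\in B_R$ we have $\mathrm{dist}(x,x')\le|r(x)-r(x')|+o(R)$, uniformly. Thus the tangent cone at infinity is a half-line.*
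3. *The compactification $(X,D)$ determines $\Phi$ up to a positive factor and an additive constant.*
4. *If $X$ and $D$ are smooth, then $\omega$ is a multiple of the Tian–Yau metric. They are always smooth when $K=2$.*

*In each dimension, such manifolds $M$ have only finitely many homeomorphism types.*

## 6. Conclusions

Nonnegativity of the loss limits the steepness of a complete Calabi–Yau landscape to $K+1$ and forces volume growth of order at least $r^{2K/(K+1)}$. Landscapes of finite topology that grow at this rate come from Fano pairs.

We do not decide which singular pairs occur in Theorem 4. Assumption II enters only through Demailly's criterion. Finally, slow growth is a feature of unregularized losses. If a ridge term gives $h\succeq\lambda I$ on $\mathbb C^K$ and $\mathrm{Ric}\succeq0$, then $-\log\det h$ is plurisubharmonic and bounded above. It is therefore constant, and $h$ is uniformly equivalent to the flat metric.

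## A. Main notations

| Symbol | Description |
|---|---|
| $\Phi,\ h,\ \omega$ | Loss, its metric, and its Kähler form |
| $r,\ B_R$ | Distance from $o$ and ball about $o$ |
| $a,\ \alpha=2K/a$ | Steepness bound and volume exponent |
| $\psi$ | The exhaustion $\Phi^{1-1/a}$ |
| $\mathbb C[M]$ | Ring of regular functions |
| $\operatorname{avg}_U$ | Volume average over $U$ |
| $f\asymp g$ | $f/g$ lies between two positive constants |

## B. Additional background

Besides Hörmander's $L^2$ estimate and basic facts on positive currents [Demailly, 2012], we use the following results.

**Omori–Yau principle** [Yau, 1975]. Let $\zeta$ be smooth and bounded below on a complete manifold whose Ricci curvature is bounded below. Then along some sequence of points, $\zeta\to\inf\zeta$, $|\nabla\zeta|\to0$ and $\liminf\Delta\zeta\ge0$.

**Analysis under $\mathrm{Ric}\succeq0$.** On a complete manifold with $\mathrm{Ric}\succeq0$ we have Bishop–Gromov comparison. Harmonic functions satisfy $|\nabla f|(x)\le C\sup_{B(x,1)}|f|$ [Cheng and Yau, 1975]. For continuous $v\ge0$ we have the mean value and weak Harnack inequalities [Li and Schoen, 1984; Saloff-Coste, 1992]:
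$$\sup_{B(x,R)}v\le C\operatorname{avg}_{B(x,2R)}v\qquad\text{if $v$ is subharmonic on }B(x,2R), \tag{B.1}$$
$$\operatorname{avg}_{B(x,R)}v\le C\,v(x)\qquad\text{if $v$ is superharmonic on }B(x,4R). \tag{B.2}$$
The constants depend only on the dimension.

**Demailly's criterion** [Demailly, 1985, Théorème 9.1]. Let $M$ be a connected complex manifold of dimension $K$ with finite even Betti numbers. Let $\psi\ge1$ be a smooth strictly plurisubharmonic exhaustion. Suppose that
$$\int_M(i\partial\bar\partial\psi)^K<\infty\qquad\text{and}\qquad\mathrm{Ric}(i\partial\bar\partial e^\psi)\succeq-i\partial\bar\partial\chi$$
for a smooth function $\chi\le C\psi$. Then $M$ is biholomorphic to an affine variety, in such a way that every holomorphic $f$ with $\log|f|\le C_f\psi$ is regular.

**Log canonical models** [Birkar et al., 2010, Theorem 1.2]. Let $(Y,B)$ be a projective klt pair with rational coefficients, and let $L\sim_{\mathbb Q}K_Y+B$ be big. Then there is a birational map $\phi:Y\dashrightarrow X$ to a normal projective variety, whose inverse contracts no divisor, such that $\phi_*L$ is $\mathbb Q$-Cartier and ample. Moreover $H^0(Y,mL)=H^0(X,m\phi_*L)$ for sufficiently divisible $m$.

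**Connectedness** [Kollár and Mori, 1998, Theorem 5.48]. Let $g:W\to X$ be proper and birational, with $W$ smooth and $X$ normal. Let $B$ be a simple normal crossings $\mathbb Q$-divisor with $g_*B$ effective and $-(K_W+B)$ nef over $X$. Then the union of the components of $B$ with coefficient at least $1$ is connected near each fiber of $g$.

**Logarithmic forms** [Deligne, 1971, §3.2]. Let $Y$ be smooth and projective, and let $\Sigma$ be a reduced simple normal crossings divisor. Then $H^0(Y,K_Y+\Sigma)$ injects into $H^{\dim Y}(Y\setminus\Sigma;\mathbb C)$.

## C. First derivative results

### C.1. The estimate

*Proof of Theorem 1.* By letting $\kappa\downarrow0$, we may assume $\kappa>0$. By replacing $\Phi$ with $\Phi+\epsilon$ and letting $\epsilon\downarrow0$, we may assume $\Phi\ge\epsilon>0$.

Put $w=|\partial\Phi|^2$ and $N_{ij}=\nabla_i\nabla_j\Phi$. The tensor $\Phi_{i\bar j}=h_{i\bar j}$ is parallel. In a unitary frame, the Ricci identity therefore gives
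$$w_k=\Phi_k+N_{ik}\Phi_{\bar i},\qquad \Delta w=K+|N|^2+\mathrm{Ric}_{i\bar j}\Phi_{\bar i}\Phi_j .$$
The first identity implies $|\partial w-\partial\Phi|^2\le|N|^2w$. Hence, where $w>0$,
$$\Delta w\ge K-\kappa w+\frac{|\partial w-\partial\Phi|^2}{w}. \tag{C.1}$$

Set
$$a=K+1,\qquad \sigma=\sqrt{\frac{\kappa\Phi}{2a}},\qquad F(\Phi)=a\Phi(1+\sigma)^2,\qquad P=\frac wF .$$
We must show that $P\le1$. We have
$$\Delta w=F\Delta P+2F'\,\mathrm{Re}\langle\partial P,\partial\Phi\rangle+KPF'+P^2FF'',$$
$$\partial w-\partial\Phi=F\,\partial P+(PF'-1)\,\partial\Phi .$$
Substitute these in (C.1) and discard the nonnegative term $F|\partial P|^2/P$. This gives
$$F\Delta P\ge-\frac2P\,\mathrm{Re}\langle\partial P,\partial\Phi\rangle+(P-1)(AP-a)+PQ, \tag{C.2}$$
where
$$A=F'^2-FF'',\qquad Q=(F'-1)(F'-a)-F(F''+\kappa).$$

Now $F'=a(1+3\sigma+2\sigma^2)$, $\Phi F''=a(\frac32\sigma+2\sigma^2)$ and $\kappa\Phi=2a\sigma^2$. Since $K/a\ge\frac12$,
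$$Q=a^2\sigma\Big[\big(\tfrac Ka+3\sigma+2\sigma^2\big)(3+2\sigma)-(1+\sigma)^2\big(\tfrac32+4\sigma\big)\Big]\ge a^2\sigma\big(3\sigma+\tfrac52\sigma^2\big)\ge0 .$$
Also $A=a^2(1+\sigma)^2(1+\frac52\sigma+2\sigma^2)$, so $A\ge2a$ and $A\ge\kappa F$. On $\{P\ge1\}$, inequality (C.2) thus yields
$$\Delta P\ge-\frac{2}{\sqrt{a\epsilon}}\,|\partial P|+\frac\kappa2P(P-1). \tag{C.3}$$

Suppose that $\sup P>1$, allowing the value $\infty$. Apply the Omori–Yau principle to $\zeta=(1+P)^{-1/2}$, and note that
$$\zeta^4\Delta P=6|\partial\zeta|^2-2\zeta\Delta\zeta,\qquad \zeta^4|\partial P|=2\zeta|\partial\zeta| .$$
Multiplying (C.3) by $\zeta^4$ gives $\limsup P(P-1)/(1+P)^2\le0$ along a sequence on which $P\to\sup P$. This is a contradiction. $\square$

### C.2. Sharpness

On $\mathbb C^K$ we use the classical radial ansatz $\Phi=\varphi(t)$, where $t=\log|\theta|^2$. Choose
$$\varphi(-\infty)=0,\qquad \varphi'(t)^K=K\int_0^{e^t}\frac{x^{K-1}}{(1+x)^K}\,dx .$$
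Then $\Phi$ is smooth, nonnegative and strictly plurisubharmonic. Its metric has
$$\det h=e^{-Kt}\varphi'^{K-1}\varphi''=(1+|\theta|^2)^{-K},$$
so $\mathrm{Ric}\succ0$. As $t\to\infty$, we have $\varphi'\sim(Kt)^{1/K}$ and $\varphi''\sim(Kt)^{1/K-1}$. Hence $\int^\infty\sqrt{\varphi''}\,dt=\infty$, and the metric is complete. Finally,
$$\frac{|\partial\Phi|^2}{\Phi}=\frac{\varphi'^2}{\varphi\varphi''}\longrightarrow K+1 .$$

A Tian–Yau landscape cannot satisfy $|\partial\Phi|^2\le a\Phi$ with $a<K+1$, since Theorem 2 would then contradict its volume growth.

For $\kappa>0$, take $M=\{x>0\}\times\mathbb C^{K-1}$, where $x=\mathrm{Im}\,\theta^1$, and
$$\Phi=\tfrac2\kappa(x-1-\log x)+|\theta'|^2 .$$
This is the product of a hyperbolic plane with $\mathrm{Ric}=-\kappa h$ and a flat factor. On $\{\theta'=0\}$ we have $|\partial\Phi|^2=\frac2\kappa(x-1)^2$. So $|\partial\Phi|/\Phi\to\sqrt{\kappa/2}$ and $\Phi\to\infty$ as $x\to\infty$. $\square$

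## D. Volume results

*Proof of Theorem 2.* Put $\alpha=2K/a$, $V(R)=\mathrm{Vol}(B_R)$, $\rho=\sqrt{\Phi/a}$ and $\rho_0=\rho(o)$. The hypothesis makes $\rho$ a $1$-Lipschitz function, and
$$|Z|\le a\rho\le a(r+\rho_0).$$
So $Z$ is a complete vector field, and its flow for time $t\ge0$ multiplies $r+\rho_0$ by at most $e^{at}$. By (4.1), this flow multiplies volume by exactly $e^{2Kt}$. Hence
$$e^{2Kt}\,V(R)\le V\big(e^{at}(R+\rho_0)-\rho_0\big),$$
which is the asserted monotonicity.

Now suppose that $V(R)\sim\Theta R^\alpha$ with $0<\Theta<\infty$. Testing $\operatorname{div}Z=2K$ against $(R-r)_+$ gives
$$2K\int_0^RV=\int_{B_R}\langle Z,\nabla r\rangle\le a\int_{B_R}\rho .$$
The function $e=r+\rho_0-\rho$ is nonnegative and $2$-Lipschitz. By the last inequality,
$$\int_{B_R}e\le(R+\rho_0)V(R)-(\alpha+1)\int_0^RV=o(R^{\alpha+1}).$$
Suppose that $e(x)\ge\epsilon R$ for some $x\in B_{R/2}$, where $\epsilon\in(0,1)$ is fixed. Then $e\ge\epsilon R/2$ on $B(x,\epsilon R/4)$. By Bishop–Gromov, this ball has volume at least $(\epsilon/8)^{2K}V(R)$, which is impossible for large $R$. Thus $\rho/r\to1$. $\square$

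## E. Algebraicity of extremal landscapes

*Proof of Theorem 3.* Add $1$ to $\Phi$, so that $\Phi\ge1$ and $|\partial\Phi|^2<a\Phi$. Put $\gamma=1-1/a$ and $\psi=\Phi^\gamma$. Then
$$i\partial\bar\partial\psi=\gamma\Phi^{\gamma-1}\Big(\omega-\frac{i\partial\Phi\wedge\bar\partial\Phi}{a\Phi}\Big)\succ0 .$$
By Theorem 2, $\psi$ is an exhaustion, and
$$\psi\asymp(1+r)^{2\gamma},\qquad \mathrm{Vol}\{\psi<s\}\asymp s^{K/(a-1)}\quad\text{for large }s. \tag{E.1}$$

### E.1. The affine structure

For large regular values $s$ of $\Phi$, Stokes' theorem gives
$$\int_{\{\Phi<s\}}(i\partial\bar\partial\psi)^K=\big(\gamma s^{-1/a}\big)^K\int_{\{\Phi<s\}}\omega^K=O(1).$$
So $\psi$ has finite Monge–Ampère mass.

Write $e^\psi=\Xi(\Phi)$. Then $(i\partial\bar\partial e^\psi)^K=e^\chi\omega^K$, where
$$e^\chi=\Xi'^{\,K-1}\big(\Xi'+\Xi''|\partial\Phi|^2\big)\le e^{C\psi}.$$
Hence $\mathrm{Ric}(i\partial\bar\partial e^\psi)=\mathrm{Ric}(\omega)-i\partial\bar\partial\chi\succeq-i\partial\bar\partial\chi$, and Demailly's criterion applies.

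Thus $M$ is affine, and $\mathbb C[M]$ contains the algebra $\mathcal P$ of holomorphic functions satisfying $\log|f|\le C_f\psi$. Fix a closed algebraic embedding $\iota:M\to\mathbb C^n$, and put $\ell=\log(3+|\iota|^2)$.

### E.2. Growth of regular functions

**Claim.** *We have $\mathcal P=\mathbb C[M]$ and $\psi\asymp\ell$.*

*Proof of claim.* We first show that $\mathcal P$ separates points. Given $x\ne x'$, form a weight $\varphi$ by adding to $C\psi$ cut-off copies of $2K\log|\theta-x|$ and $2K\log|\theta-x'|$, taken in local coordinates. For large $C$,
$$i\partial\bar\partial\varphi+\mathrm{Ric}\succeq i\partial\bar\partial\psi\succ0.$$
Let $\eta$ be smooth and compactly supported, equal to $1$ near $x$ and to $0$ near $x'$. Hörmander's estimate solves $\bar\partial u=\bar\partial\eta$ with $\int|u|^2e^{-\varphi}<\infty$. The poles of $\varphi$ force $u(x)=u(x')=0$. So $f=\eta-u$ is holomorphic, separates $x$ from $x'$, and satisfies $\int|f|^2e^{-C\psi}<\infty$. By (B.1) and (E.1), $f\in\mathcal P$.

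By Noetherianity, finitely many elements of $\mathcal P$ define an injective morphism on $M$. Such a morphism is birational onto its image. So every $g\in\mathbb C[M]$ is a quotient $f_1/f_2$ of elements of $\mathcal P$.

Choose $x$ with $f_2(x)\ne0$. Apply (B.2) to the truncations of
$$\sup_{B(x,4R)}\log|f_2|-\log|f_2|.$$
It shows that the average of $\big|\log|f_2|\big|$ over $B(x,R)$ is $O(R^{2\gamma})$. The same bound then holds for the average of $\log_+|g|$, and (B.1) gives $g\in\mathcal P$. Therefore $\mathcal P=\mathbb C[M]$, and $\ell\le C\psi$.

For the reverse inequality, take a finite surjective morphism $\pi:M\to\mathbb C^K$. Put $\mu=\log(1+|\pi|^2)$, so that $\mu\le C_1\psi$ for some $C_1$. Consider a regularized maximum of $\psi+\mu$ and $(C_1+2)\psi-c$. It equals the second function near infinity. When $c$ is large, it equals the first on any prescribed compact set. By Stokes' theorem,
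$$\int_Mi\partial\bar\partial\psi\wedge(i\partial\bar\partial\mu)^{K-1}\le\int_M\big(i\partial\bar\partial(\psi+\mu)\big)^K\le(C_1+2)^K\int_M(i\partial\bar\partial\psi)^K<\infty .$$

Let $G(y)=\sum_{\pi(x)=y}\psi(x)$, counted with multiplicity. This is a continuous positive plurisubharmonic function on $\mathbb C^K$, with $i\partial\bar\partial G=\pi_*i\partial\bar\partial\psi$. Stokes' theorem gives
$$\int_{|y|<R}i\partial\bar\partial G\wedge(i\partial\bar\partial|y|^2)^{K-1}=(1+R^2)^{K-1}\int_{|\pi|<R}i\partial\bar\partial\psi\wedge(i\partial\bar\partial\mu)^{K-1}=O(R^{2K-2}).$$
By Jensen's formula, the spherical means of $G$ are $O(\log R)$. Since $G$ is positive and subharmonic, $G(y)\le C\log(3+|y|)$. Thus $\psi\le G\circ\pi\le C\ell$. $\square$

### E.3. The poles of the volume form

Now assume III. For $f_1,\dots,f_K\in\mathbb C[M]$, write $df_1\wedge\dots\wedge df_K=J\Omega$. The form $\Omega$ has constant length, so the gradient estimate for harmonic functions gives $J\in\mathcal P$. At each point, some such $J$ is nonzero. Hence $\Omega$ is algebraic.

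Call a smooth projective compactification $Y\supset M$ *good* if $\Sigma=Y\setminus M=\sum E_i$ has simple normal crossings and $\iota$ extends to a morphism $Y\to\mathbb P^n$. On such a $Y$, write
$$\operatorname{div}\Omega=\sum(e_i-1)E_i,\qquad e_i\in\mathbb Z .$$
Let $t_i=-\log\|s_i\|\ge1$, where $s_i$ is a defining section of $E_i$. The pullback of the hyperplane at infinity has support $\Sigma$. The claim therefore gives
$$\psi\asymp\sum_it_i . \tag{E.2}$$
Near a point of $\Sigma$, use logarithmic polar coordinates normal to the components through that point, and coordinates $y$ along their intersection. Then
$$d\mathrm{Vol}\asymp\prod_i\big(e^{-2e_it_i}\,dt_i\,d\vartheta_i\big)\,dy . \tag{E.3}$$

If some $e_i$ were negative, $\mathrm{Vol}\{\psi<s\}$ would grow exponentially, contrary to (E.1). So all $e_i\ge0$. Thus $\Omega$ is a logarithmic form, and $[\Omega]\ne0$ by Deligne's theorem.

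Call $E_i$ *polar* if $e_i=0$. Let $k\le K$ be the largest number of polar components through one point. By (E.2) and (E.3), $\mathrm{Vol}\{\psi<s\}\asymp s^k$. Comparison with (E.1) gives $k=K/(a-1)$. In particular $k\ge1$, and $2K/a=2Kk/(K+k)$. $\square$

## F. The slowest Calabi–Yau landscapes

*Proof of Theorem 4.* By Theorems 1 and 2, the landscape is $(K+1)$-extremal. So Appendix E applies with $k=1$, and we keep its notation. With $\alpha=2K/(K+1)$, we have
$$\psi\asymp(1+r)^\alpha,\qquad\mathrm{Vol}(B_R)\sim\Theta R^\alpha,\qquad\mathrm{Vol}\{\psi<s\}\asymp s .$$
On every good compactification, polar components exist and are pairwise disjoint.

### F.1. The Fano compactification

Resolve the closure of $\iota(M)$ by blowups over the hyperplane at infinity. This gives a good compactification $Y$ with an ample divisor $\Lambda=\sum\lambda_iE_i$, where all $\lambda_i$ are positive integers. For $0\ne f\in\mathbb C[M]$, let $\deg f\ge0$ be the largest pole order of $f$ along a polar component.

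**Claim.** *There is a constant $C_0$, independent of $f$, such that $-\operatorname{ord}_{E_i}f\le C_0\deg f$ for every $i$.*

*Proof of claim.* We have
$$\log_+|f|\le\deg f\sum_{e_i=0}t_i+C_f\Big(1+\sum_{e_i>0}t_i\Big).$$
The polar components are disjoint. So (E.3) gives $\int_{\{\psi<s\}}t_i=O(s)$ whenever $e_i>0$. Therefore, for large $R$,
$$\operatorname{avg}_{B_R}\log_+|f|\le CR^\alpha\deg f+C_f,$$
with $C$ independent of $f$. By (B.1) and (E.2),
$$\log|f|\le C_0\deg f\sum_it_i+C_f .$$
Approaching a general point of $E_i$ proves the claim. $\square$

Choose a rational $\epsilon>0$ with $\epsilon(1+C_0)\max_i\lambda_i<1$. Take $K_Y=\operatorname{div}\Omega$, and put
$$L=\sum(e_i+\epsilon\lambda_i)E_i=K_Y+(\Sigma-\epsilon\Lambda)+2\epsilon\Lambda .$$
This divisor is big. Replacing $2\epsilon\Lambda$ by a general $\mathbb Q$-linearly equivalent divisor with small coefficient shows that $L\sim_{\mathbb Q}K_Y+B$ for a klt pair $(Y,B)$. Let $\phi:Y\dashrightarrow X$ be the log canonical model, and let $D$ be the reduced support of the ample divisor $\phi_*L$.

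The affine variety $X\setminus D$ has coordinate ring $\bigcup_mH^0(Y,mL)$. This ring is $\mathbb C[M]$, because $L$ is effective with support $\Sigma$. Hence $X\setminus D=M$.

Every component of $D$ is the strict transform of some $E_i$. For such an $i$, base point freeness of $m\phi_*L$ provides $f\in H^0(Y,mL)$ with pole order exactly $m(e_i+\epsilon\lambda_i)$ along $E_i$. On the other hand, $\deg f\le m\epsilon\max_j\lambda_j$. The claim now gives $e_i<1$, so $e_i=0$. Thus $\operatorname{div}_X\Omega=-D$.

Choose a good compactification $W$ with a morphism $g:W\to X$ that is the identity on $M$. Put $B_W=-\operatorname{div}_W\Omega$. Then
$$g_*B_W=D,\qquad K_W+B_W=0=g^*(K_X+D).$$
The components of $B_W$ with coefficient at least $1$ are the polar ones, and they are pairwise disjoint. By the connectedness theorem, their images in $X$ are pairwise disjoint as well. These images are closed, and their union is $D$.

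Since $K\ge2$, the support $D$ of an ample divisor is connected. So $W$ has exactly one polar component, $E_0$, and $D$ is prime with strict transform $E_0$.

All other coefficients of $B_W$ are at most $0$. Hence $(X,D)$ is purely log terminal. Its discrepancies are integers, so the pair is canonical. Since $\phi_*L$ is a positive multiple of $D$, the divisor $-K_X=D$ is $\mathbb Q$-Cartier and ample, and $X$ is canonical. This proves (1).

When $K=2$, the classification of canonical surface pairs shows that $X$ and $D$ are smooth along $D$ [Kollár and Mori, 1998, Theorem 4.5]. They are therefore smooth everywhere.

Canonical Fano varieties of dimension $K$ form a bounded family [Birkar, 2021, Theorem 1.1]. Since $D\sim-K_X$ then has bounded degree, the pairs $(X,D)$ are bounded too. Semialgebraic triviality leaves finitely many homeomorphism types for $X\setminus D$.

### F.2. The level sets are thin

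From now on we use (E.2) and (E.3) on $W$. Put $b=(K+1)/K$, so that $\Phi=\psi^b$ and $1+r\asymp\psi^{b/2}$.

**Claim.** *The diameter of $\{\psi=s\}$, measured in $M$, is $o(s^{b/2})$.*

*Proof of claim.* The set $E_0^\circ=E_0\setminus\bigcup_{i\ne0}E_i$ is connected. Cover it by countably many coordinate polydiscs $(\xi,y)$ that meet the boundary only in $E_0=\{\xi=0\}$. For large $s$, write
$$\xi=e^{-s\tau+i\vartheta}.$$
A *box* is a region in which $\tau$ lies in a fixed compact subinterval of $(0,\infty)$, the angle $\vartheta$ is arbitrary, and $y$ lies in a fixed relatively compact polydisc. On a box, $d\mathrm{Vol}\asymp s\,d\tau\,d\vartheta\,dy$ and $\psi/s\asymp1$. Integrals over boxes below use the measure $d\tau\,d\vartheta\,dy$.

*The limit of $\psi$.* By (E.2), the function $\psi+C\log|\xi|$ is locally bounded above for large $C$. So it extends plurisubharmonically across $\{\xi=0\}$. The part of its $i\partial\bar\partial$ carried by this divisor is a constant multiple of the current of integration.

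By Fubini's theorem, its restrictions to almost all discs $\{y=\text{const}\}$ therefore have one common Lelong number at $\xi=0$. For a subharmonic function of one variable, the quotient by $\log|\xi|$ tends to the Lelong number in $L^1(d\vartheta)$. Bounded convergence now gives
$$\psi/s\longrightarrow\nu\tau\quad\text{in $L^1$ on every box}. \tag{F.1}$$
The constant $\nu$ is positive by (E.2). It is independent of the chart because $E_0^\circ$ is connected.

*Lengths of coordinate vectors.* It follows that $\Phi/s^b\to(\nu\tau)^b$ in $L^1$ on every box. Integrate the nonnegative functions
$$h_{y_j\bar y_j}=\partial_{y_j}\partial_{\bar y_j}\Phi,\qquad 4s^2|\xi|^2h_{\xi\bar\xi}=(\partial_\tau^2+s^2\partial_\vartheta^2)\Phi$$
against a cutoff in $(\tau,y)$, and move the derivatives onto the cutoff. The limit $(\nu\tau)^b$ does not depend on $y$. So on every box,
$$s^{-b}\int h_{y_j\bar y_j}\to0,\qquad s^{-b}\int s^2|\xi|^2h_{\xi\bar\xi}=O(1). \tag{F.2}$$
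The first integrand is the squared length of each real coordinate vector in the $y_j$-plane. The second equals both $|\partial_\tau|^2$ and $s^2|\partial_\vartheta|^2$.

*The limit of distance functions.* Take any sequence $s\to\infty$ and points $x_s$ with $\psi(x_s)=s$. Put $f_s=s^{-b/2}\,\mathrm{dist}(x_s,\cdot)$. These functions are bounded on each box. By (F.2), $\partial_\tau f_s$ is bounded in $L^2$, and the other first derivatives tend to $0$ in $L^2$.

By Rellich's theorem, a subsequence converges in $L^2$ on all boxes. In each chart, the limit is a function $f(\tau)$ of class $W^{1,2}_{\rm loc}$, so it is continuous. By (F.1),
$$f_s-f\big(\psi/(\nu s)\big)\longrightarrow0\quad\text{in measure on every box}. \tag{F.3}$$
Hence charts that overlap on $E_0^\circ$ give the same $f$. By connectedness, all charts do.

By (E.3), finitely many fixed boxes cover $\{s/2<\psi<2s\}$ for large $s$, apart from an arbitrarily small fraction of its volume. So (F.3) holds in measure on this whole set, with respect to $d\mathrm{Vol}/s$.

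*Uniform convergence.* Let $\psi(x)=s$, and fix a small $\delta>0$. By Bishop–Gromov, the ball $B(x,\delta s^{b/2})$ has volume at least $c\,\delta^{2K}s$. On this ball, $|f_s-f_s(x)|\le\delta$. Also $|\psi/s-1|\le C\delta$ there, because $\sqrt\Phi$ is Lipschitz.

Letting $s\to\infty$ and then $\delta\to0$ shows that $f_s\to f(1/\nu)$ uniformly on $\{\psi=s\}$. Since $f_s(x_s)=0$, this limit is $0$. The sequence was arbitrary, so the claim follows. $\square$

Now let $x,x'\in B_R$ with $\psi(x)\ge\psi(x')$. If $\psi(x')<\psi(o)$, then $x'$ lies in a fixed compact set and (2) is immediate. Otherwise, a minimizing geodesic from $x$ to $o$ meets the level set of $x'$ at a point $x''$. The claim gives $\mathrm{dist}(x',x'')=o(R)$, while $\mathrm{dist}(x,x'')=r(x)-r(x'')$. This proves (2).

### F.3. Uniqueness

**Claim.** *Let $\Phi'$ be a landscape on $M$ with $\omega'^K=\omega^K$ and $1+r'\asymp1+r$. Then $u=\Phi'-\Phi$ is constant.*

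*Proof of claim.* Both metrics are Ricci-flat, so Theorem 1 gives $|u|\le C(1+r)^2$. The arithmetic–geometric mean inequality gives
$$\Delta_\omega u\ge0,\qquad\Delta_{\omega'}u\le0 .$$
Suppose that $\inf u<c<\sup u$. Then $v_+=(u-c)_+$ is $\omega$-subharmonic, $v_-=(c-u)_+$ is $\omega'$-subharmonic, and neither vanishes identically. We derive incompatible bounds on the volume of $\{u<c\}$.

Let $m_\pm(R)=\max_{\overline{B_R}}v_\pm$, and choose $R_0$ with $m_\pm(R_0)>0$. The function $m_+(R)m_-(R)/R^5$ tends to $0$. So there are arbitrarily large $R$ at which it attains its minimum over $[R_0,R]$. Both factors are nondecreasing, so at these radii
$$m_\pm(\sigma)\ge(\sigma/R)^5\,m_\pm(R)\qquad(R_0\le\sigma\le R). \tag{F.4}$$
We use only such $R$.

*Lower bound.* Since $1+r'\asymp1+r$, there is a fixed $\lambda>0$ such that, for large $R$ and suitable $R'$,
$$B_{\lambda R}\subset B'_{R'}\subset B'_{2R'}\subset B_{R/2},$$
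where primes denote $\omega'$-balls. The two metrics have the same volume form. So (F.4) and (B.1), applied to $\omega'$, give
$$\lambda^5m_-(R)\le m_-(\lambda R)\le C\,m_-(R)\,\frac{\mathrm{Vol}(B_{R/2}\cap\{u<c\})}{\mathrm{Vol}(B_{\lambda R})}.$$
Thus, for a fixed $c_0>0$,
$$\mathrm{Vol}(B_{R/2}\cap\{u<c\})\ge c_0R^\alpha . \tag{F.5}$$

*Upper bound.* Fix $0<\delta<1/16$, and put $\sigma_j=j\delta R$. For $1\le j\le1/(2\delta)$, the maximum principle gives a point $x_j$ with $r(x_j)=\sigma_j$ and $v_+(x_j)=m_+(\sigma_j)$.

For large $R$, statement (2) shows that the shell $S_j=B_{\sigma_{j+1}}\setminus B_{\sigma_j}$ lies in $B(x_j,2\delta R)$. This ball is contained in $\{|r-\sigma_j|<2\delta R\}$. Since $\mathrm{Vol}(B_R)\sim\Theta R^\alpha$ with $\alpha\ge1$, its volume is at most $C\delta R^\alpha$ for large $R$, with $C$ independent of $\delta$.

The function $m_+(\sigma_{j+8})-v_+$ is nonnegative and superharmonic on $B(x_j,8\delta R)$. It equals $m_+(\sigma_{j+8})$ wherever $u<c$. Hence (B.2) gives
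$$\mathrm{Vol}(S_j\cap\{u<c\})\le C\delta R^\alpha\Big(1-\frac{m_+(\sigma_j)}{m_+(\sigma_{j+8})}\Big)\le C\delta R^\alpha\log\frac{m_+(\sigma_{j+8})}{m_+(\sigma_j)} .$$
The sum of the logarithms over $j$ is at most $8\log\big(m_+(R)/m_+(\delta R)\big)$. By (F.4), this is at most $40\log(1/\delta)$. Adding the volume of $B_{\delta R}$, we obtain
$$\mathrm{Vol}(B_{R/2}\cap\{u<c\})\le C\delta\big(1+\log(1/\delta)\big)R^\alpha .$$
For small $\delta$, this contradicts (F.5). $\square$

To prove (3), let $\Phi'$ satisfy the hypotheses of Theorem 4 and give the same compactification $(X,D)$. Its holomorphic volume form has divisor $-D$, so it is a constant multiple of $\Omega$. After scaling $\Phi'$, we have $\omega'^K=\omega^K$. By Appendix E, both $1+r$ and $1+r'$ are comparable to $\ell^{\,b/2}$. The claim now gives (3).

To prove (4), let $\Phi'$ be the Tian–Yau potential of Section 4.2, scaled so that $\omega'^K=\omega^K$. Near $D$ we have $\Phi'\asymp\ell^{\,b}$. Theorem 2 then gives $1+r'\asymp\ell^{\,b/2}\asymp1+r$. By the claim, $\omega=\omega'$. $\square$
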